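# The Optimal Price of Constraint Privacy in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When every record of a database is a constraint, a differentially private solver has to give up some constraints. We determine how many, up to logarithmic factors, for every symmetric cone and every accuracy below a fixed constant. For semidefinite programs over $r\times r$ matrices with normalized additive slack $\alpha$, the answer is $\min\{\sqrt r/\alpha^{3/2},\,r^2\}/\epsilon$ under $(\epsilon,\delta)$-privacy and $\min\{r/\alpha,\,r^2\}/\epsilon$ under pure privacy. For a general cone, both answers are explicit functions of the simple factors of its Euclidean Jordan algebra. The $(\epsilon,\delta)$ bound is attained in polynomial time whenever $\alpha^{-2}$ is at most the dimension. Our solver perturbs low-rank sketches of square roots of its iterates. The lower bounds already hold for covering programs. They rule out a guarantee linear in $r$ and logarithmic in the accuracy, which answers a question of [Song, Xue, and Zhang, 2025].

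## 1 Introduction

Many learning tasks ask for a point of a convex cone that is consistent with one linear constraint per individual. Examples include linear classification, metric learning, matrix sensing and experimental design. Differential privacy (DP) [DMNS06] forbids the output from depending much on any one constraint, so some constraints must be dropped [HRRU14]. Their number is the basic measure of the cost of privacy in this model. We study it for *symmetric cone programs* (SCPs), which include linear programs (LPs), second-order cone programs (SOCPs) and semidefinite programs (SDPs).

Normalize the program so that solutions have trace one and constraints have spectral norm at most one, and allow additive slack $\alpha$. For SDPs over $r\times r$ matrices, the covering solver of Song, Xue and Zhang [SXZ25] drops $\widetilde O(r/(\epsilon\alpha^2))$ constraints. Chu and Zhang [CZ26] drop $\widetilde O(r^3/\epsilon)$ in polynomial time, with logarithmic dependence on $1/\alpha$. The exponential mechanism on a net drops $\widetilde O(r^2/\epsilon)$. These bounds leave open whether the rank $r$ or the dimension $r^2$ governs the cost. In particular, [SXZ25] ask whether a bound can be both linear in $r$ and logarithmic in the accuracy.

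We settle the whole trade-off, with three contributions.

(1) We attach an explicit *effective dimension* $D_N$ to every Euclidean Jordan algebra (EJA) and integer $N$. For an algebra of dimension $k$, put $N=\min\{k,\lceil\alpha^{-2}\rceil\}$. The optimal number of dropped constraints is
$$\widetilde\Theta\big(\sqrt{ND_N}/\epsilon\big)\ \text{ under }(\epsilon,\delta)\text{-DP},\qquad \widetilde\Theta\big(D_N/\epsilon\big)\ \text{ under }\epsilon\text{-DP}.$$
For SDPs the first quantity grows from $\sqrt r$ at constant accuracy to $r^2$ at accuracy $1/r$. At $\alpha=r^{-1/2}$ it is $r^{5/4}$, whereas the best of the three bounds above is $r^2$.

(2) We give a mechanism that releases an element of a symmetric cone through a noisy sketch of its square root. Logarithmically many calls to it, followed by a private Frank–Wolfe stage, attain the $(\epsilon,\delta)$ bound in polynomial time for all $\alpha\ge k^{-1/2}$.

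(3) We prove the matching lower bounds. Public constraints force the solution to have high rank, and a fingerprinting instance is placed in the off-diagonal entries that this rank makes available.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 develops the square-root mechanism. Section 5 states the main theorem and describes the solver and the lower bound. Section 6 lists limitations. Appendix A proves inequalities for EJAs, Appendix B analyzes the solver, and Appendix C proves the lower bounds.

## 2 Related Work

**Differential Privacy.** Constraint privacy was introduced by Hsu, Roth, Roughgarden and Ullman [HRRU14], whose dense distributions over constraints we use. Later work on LPs includes high-accuracy solvers [ENNV25] and solvers for positive programs [ENNV26]. For SCPs of dimension $k$, [CZ26] give an efficient solver that drops $\widetilde O(k^{3/2}/\epsilon)$ constraints. They also give a coordinatewise packing lower bound of order $k/\epsilon$, times a logarithm, for accuracy below about $1/k$. Our lower bound applies to each cone separately and covers coarser accuracies.

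Several of our tools are known. The outer loop of the solver follows the localization method of [FKT20, AFKT21]. Private Frank–Wolfe is due to [TTZ15]. A $\sqrt r$ cost for a single eigenvector appears in the noisy power method [HP14]. Our eigenvector step instead uses Gaussian sampling, as in [AKTVZ23], with the inverse-square resolvent of [ALO15]. Linear sketches of convex relaxations were recently used for pure privacy in [CSS26]. The lower bound uses the fingerprinting method [BUV14, DSSUV15].

**Euclidean Jordan Algebras and Symmetric Cone Programming.** We refer to [FK94] for EJAs. Privacy for EJA-valued functions was initiated in [SXZ25], whose Gaussian mechanism perturbs all $k$ coordinates. Our sketch adapts the deflation idea of the Hutch++ trace estimator [MMMW21] to a noisy setting. The effective dimension is motivated by the Barvinok–Pataki bound [Bar95, Pat98]: a feasible SDP with $N$ constraints has a solution of rank $O(\sqrt N)$, and such matrices have $O(r\sqrt N)$ parameters.

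## 3 Preliminaries

### 3.1 Notations

Logarithms are natural unless marked. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A *standard Gaussian* in a Euclidean space has independent $\mathcal N(0,1)$ coordinates in an orthonormal basis. Running times count real arithmetic operations, spectral decompositions and random samples.

### 3.2 Euclidean Jordan Algebras and Symmetric Cone Programming

Let $\mathcal J$ be an EJA of dimension $k$ and rank $r$, with identity $e$, cone of squares $\mathcal K$, and inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$. The norm $\|x\|_p$ is the $\ell_p$ norm of the eigenvalues. Functions such as $\sqrt x$ and $\log x$ act on eigenvalues. Put $\mathcal X=\{x\in\mathcal K:\operatorname{Tr}x=1\}$ and
$$H(x,z)=\|\sqrt x-\sqrt z\|_2,\qquad \mathrm{KL}(x\|z)=\langle x,\log x-\log z\rangle-\operatorname{Tr}x+\operatorname{Tr}z .$$

**Definition 3.1 (Solver).** An *instance* is a multiset of constraints $\langle a_i,x\rangle\le b_i$ with $\|a_i\|_\infty\le1$ and $|b_i|\le1$. It is *feasible* if some $x\in\mathcal X$ satisfies all of them. An *$(\alpha,s)$-solver* maps instances to $\mathcal X$. On every feasible instance with at most $m$ constraints, with probability at least $2/3$, its output violates at most $s$ constraints by more than $\alpha$.

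The algebra is a direct sum of simple factors $\mathcal J_j$, of dimensions $k_j$ and ranks $r_j$. Call a factor *low-rank* if $r_j\le3$ and *high-rank* otherwise. We use two consequences of the classification [FK94].

- A high-rank factor consists of the $r_j\times r_j$ Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$.
- A low-rank factor with $k_j>27$ is a spin factor $\mathbb R\times\mathbb R^{k_j-1}$, in which $(x_0,\bar x)$ has eigenvalues $x_0\pm\|\bar x\|_2$.

**Definition 3.2 (Effective dimension).** Fix an integer $N\ge1$. The *head* of $\mathcal J$ consists of the $N$ low-rank factors of largest dimension and the $N$ high-rank factors of largest dimension, taking all factors of a kind if there are fewer. The other factors form the *tail*. Let $K_{\rm lo}$ and $K_{\rm hi}$ be the total dimensions of the two parts of the head. Define
$$D_N=N+K_{\rm lo}+\sqrt{NK_{\rm hi}} .$$

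We write $x=x^{\mathsf h}+x^{\mathsf t}$ for the head and tail parts. The sequence $D_N$ is increasing, and $D_{cN}\le cD_N$ for integers $c\ge1$. If $N\le k$, then $N\le K_{\rm lo}+K_{\rm hi}$ and $D_N\le3k$.

### 3.3 Differential Privacy

Two instances are *neighbors* if one is obtained from the other by adding a constraint. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(I)\in S]\le e^\epsilon\Pr[\mathcal M(I')\in S]+\delta$ for all neighbors $I,I'$ and events $S$. This is the high sensitivity constraint privacy of [HRRU14, SXZ25].

Let $R_\tau$ denote the Rényi divergence of order $\tau>1$.

**Lemma 3.3 ([Mir17, BS16]).** Uniform bounds on $R_\tau$ add under adaptive composition and survive post-processing. Moreover:

- A bound $R_\tau\le\rho$ on all neighbors implies $(\rho+\frac{\log(1/\delta)}{\tau-1},\delta)$-privacy.
- Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ have $R_\tau=\tau\Delta^2/(2\sigma^2)$.
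- An $(\epsilon,0)$-private mechanism has $R_\tau\le\tau\epsilon^2/2$.

**Lemma 3.4 (Exponential mechanism, [MT07]).** Choose one of $n$ candidates with probability proportional to $\exp(-\theta\cdot\text{cost})$. If the costs have sensitivity $\Delta$, this is $(2\theta\Delta,0)$-private. The expected cost exceeds the minimum by at most $(\log n)/\theta$.

## 4 A Square-Root Mechanism for Euclidean Jordan Algebras

For upper bounds we may assume that all high-rank factors are real. Indeed, let $\pi$ be the usual representation of complex or quaternionic Hermitian matrices as real symmetric matrices of $d=2$ or $d=4$ times the order. Replace each $a_i$ by $\pi(a_i)$, factor by factor. A feasible $x$ maps to the feasible point $\pi(x)/d$. The adjoint $\pi^*$ maps solutions back, preserving positivity, trace and all constraint values. Dimensions grow by a factor of at most $5$.

Fix $N$ and write $D=D_N$. The input of Algorithm 1 is an element $x\in\mathcal K$ supported on the head, with $\operatorname{Tr}x\le1$. All of $\zeta_j,G_j,G_j',Z_j,Z_j'$ are independent standard Gaussians, and $G_j,G'_j$ are $r_j\times\ell_j$ matrices.

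> **Algorithm 1.** $\mathrm{Sketch}(x,\sigma)$
>
> For each low-rank head factor, set $\tilde x_j=(\sqrt{x_j}+\sigma Z_j)^2$.
>
> For each high-rank head factor, let $S_j=\sqrt{x_j}$ and $\omega_j=\|S_j\|_F$, and do the following.
> 1. Set $\ell_j=1+\lfloor\sqrt N\,|\omega_j+\sigma\zeta_j|\rfloor$.
> 2. Let $U_j$ be an orthonormal basis of the column span of $S_jG_j/\sqrt{\ell_j}+\sigma Z_j$. Let $P_j=I-U_jU_j^\top$.
> 3. Let $\Omega_j=[\,U_j,\ P_jG_j'/\sqrt{\ell_j}\,]$ and $V_j=S_j\Omega_j+\sigma Z_j'$. Set $\tilde x_j=V_jV_j^\top$.
>
> Return $\tilde x$.

The output need not be close to $x$ in $H$. It is close to a *shadow* $\hat x$, and any fixed constraint takes nearly the same value at $\hat x$ as at $x$. The shadow is $\hat x_j=x_j$ on low-rank factors and $\hat x_j=S_j\Omega_j\Omega_j^\top S_j$ on high-rank factors. It is never released.

We first show that step 2 removes the large eigenvalues despite the noise.

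**Lemma 4.1 (Noisy deflation).** Let $0\preceq X\preceq\Sigma$. Let $P$ project onto the orthogonal complement of $\ell$ independent samples from $\mathcal N(0,\Sigma)$. Then $\mathbb E\|PXP\|_F^2\le3\operatorname{Tr}(X)\operatorname{Tr}(\Sigma)/\ell$.

*Proof.* Let $P_i$ be the projection after $i$ samples, and condition on it. Let $y$ be $P_i$ applied to the next sample, and put $A=y^\top Xy$ and $B=\|y\|_2^2$. Then $\operatorname{Tr}(P_iX)-\operatorname{Tr}(P_{i+1}X)=A/B$, with $0/0=0$.

Wick's formula gives $\mathbb E[AB]\le3\,\mathbb EA\,\mathbb EB$. Cauchy–Schwarz gives $(\mathbb EA)^2\le\mathbb E[A/B]\,\mathbb E[AB]$. Hence
$$\mathbb E[A/B]\ge\frac{\mathbb EA}{3\operatorname{Tr}\Sigma}=\frac{\langle P_iXP_i,\Sigma\rangle}{3\operatorname{Tr}\Sigma}\ge\frac{\|P_iXP_i\|_F^2}{3\operatorname{Tr}\Sigma}.$$
Now sum over $i<\ell$. The decrements total at most $\operatorname{Tr}X$, and $\|P_iXP_i\|_F\ge\|PXP\|_F$. ∎

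**Lemma 4.2 (Square-root mechanism).** Let $0<\sigma\le D^{-1/2}$.

1. If $H(x,x')\le\mu\sigma$ and $\tau\mu\le1/2$, the outputs on $x$ and $x'$ satisfy $R_\tau\le3\tau\mu^2$.
2. $\mathbb E\sum_jr_j\ell_j=O(D)$ and $\mathbb E\,H(\hat x,\tilde x)^2=O(\sigma^2D)$.
3. For fixed $a_1,\dots,a_n$ with $\|a_i\|_\infty\le1$, we have $\mathbb E\max_i\langle a_i,\hat x-x\rangle^2=O(\log^2(2n)/N)$.

*Proof.* (1) The output is a function of three successive releases:

- the noisy norms of step 1;
- the matrices $G_j$ and the noisy products of step 2;
- the matrices $G'_j$, the matrices $V_j$, and the noisy roots in the low-rank factors.

Condition on the earlier releases. The law of the fresh $G_j$ or $G'_j$ then does not depend on the input. Given these matrices, the release is Gaussian with covariance $\sigma^2I$. Let $\chi$ be the squared distance between its means under $x$ and $x'$.

In each case $\chi$ is a nonnegative constant plus a positive semidefinite Gaussian quadratic form. Also $\mathbb E\chi\le H(x,x')^2$, because $\mathbb E\,G_jG_j^\top/\ell_j=\mathbb E\,\Omega_j\Omega_j^\top=I$. Since $(1-2z)^{-1/2}\le e^{2z}$ on $[0,1/4]$, we have $\mathbb Ee^{\theta\chi}\le e^{2\theta\mathbb E\chi}$ whenever $0\le\theta\,\mathbb E\chi\le1/4$. So each release satisfies
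$$e^{(\tau-1)R_\tau}=\mathbb E\,e^{\tau(\tau-1)\chi/(2\sigma^2)}\le e^{\tau(\tau-1)\mu^2}.$$
Composition gives the claim.

(2) Put $\xi_j=1+|\zeta_j|$. Since $\sqrt N\sigma\le1$,
$$\ell_j\le\sqrt N\omega_j+\xi_j,\qquad\sqrt N\omega_j\le\ell_j\xi_j. \tag{1}$$
There are at most $N$ high-rank head factors, with $\sum r_j^2\le2K_{\rm hi}$ and $\sum\omega_j^2\le1$. By Cauchy–Schwarz,
$$\mathbb E\sum_jr_j\ell_j\xi_j^2=O\Big(\sum_jr_j(\sqrt N\omega_j+1)\Big)=O\big(\sqrt{NK_{\rm hi}}\big)=O(D). \tag{2}$$
Each $V_j$ has at most $2\ell_j$ columns. Lemma A.1(c) therefore gives $\mathbb EH(\hat x,\tilde x)^2\le\sigma^2(K_{\rm lo}+4\,\mathbb E\sum r_j\ell_j)$.

(3) Condition on steps 1 and 2, and fix $a$ with $\|a\|_\infty\le1$. Let $M_j=P_jS_ja_{(j)}S_jP_j$, where $a_{(j)}$ is the component of $a$ in $\mathcal J_j$. Hölder's inequality for Schatten norms gives $\|M_j\|_F\le\|P_jx_jP_j\|_F$. Writing $g_{jl}$ for the columns of $G'_j$,
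$$\langle a,\hat x-x\rangle=\sum_j\frac1{\ell_j}\sum_{l\le\ell_j}\big(g_{jl}^\top M_jg_{jl}-\operatorname{Tr}M_j\big).$$
This centered quadratic form has variance at most $2\mathcal V$, where $\mathcal V=\sum_j\|P_jx_jP_j\|_F^2/\ell_j$. By Gaussian hypercontractivity, its $L^p$ norm is at most $p\sqrt{2\mathcal V}$ for $p\ge2$. Taking $p=2+\log n$ bounds the conditional expectation in (3) by $O(\mathcal V\log^2(2n))$.

Given step 1, the columns in step 2 are, up to scaling, independent samples from $\mathcal N(0,x_j+\ell_j\sigma^2I)$. Lemma 4.1, (1) and (2) now give
$$\mathbb E\mathcal V\le3\,\mathbb E\sum_j\frac{\omega_j^2(\omega_j^2+r_j\ell_j\sigma^2)}{\ell_j^2}\le\frac3N\,\mathbb E\sum_j\xi_j^2(\omega_j^2+r_j\ell_j\sigma^2)=O(1/N).\qquad∎$$

## 5 Private Symmetric Cone Programming

### 5.1 The Optimal Number of Violated Constraints

Let $s_{\epsilon,\delta}$ be the least $s$ for which an $(\epsilon,\delta)$-private $(\alpha,s)$-solver exists.

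**Theorem 5.1 (Main theorem).** There is an absolute constant $\alpha_0>0$ with the following property. Let $\mathcal J$ be any EJA of dimension $k\ge2$. Let $0<\alpha\le\alpha_0$, $0<\epsilon\le1$, $0<\delta\le\epsilon/(100\sqrt k)$ and $m\ge4k^2/\epsilon$. With $N=\min\{k,\lceil\alpha^{-2}\rceil\}$,
$$s_{\epsilon,\delta}=\widetilde\Theta\Big(\frac{\sqrt{ND_N}}{\epsilon}\Big),\qquad s_{\epsilon,0}=\widetilde\Theta\Big(\frac{D_N}{\epsilon}\Big).$$
The upper bounds hide a fixed power of $\log(km/\alpha)$, and the first also hides a factor $\log(1/\delta)$. The lower bounds hide a fixed power of $\log(2N)$. For $\alpha\ge k^{-1/2}$, the first upper bound is attained in polynomial time.

The theorem combines Corollary B.4 and Theorem C.1. Table 1 lists its main cases.

| Cone | $\epsilon\cdot s_{\epsilon,\delta}$ | $\epsilon\cdot s_{\epsilon,0}$ |
|---|---|---|
| Nonnegative orthant | $\alpha^{-2}$ | $\alpha^{-2}$ |
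| $n$ second-order cones of dimension $d$ | $\sqrt{d\,\bar n}/\alpha$ | $d\,\bar n$ |
| $r\times r$ semidefinite cone | $\sqrt r/\alpha^{3/2}$ | $r/\alpha$ |
| $n$ semidefinite blocks of order $r$ | $\sqrt r\,\bar n^{1/4}/\alpha^{3/2}$ | $r\sqrt{\bar n}/\alpha$ |

*Table 1. Optimal bounds, up to logarithms, for $\alpha\ge k^{-1/2}$. Here $\bar n=\min\{n,\alpha^{-2}\}$. For smaller $\alpha$ every entry is $k$.*

The covering SDP of [SXZ25] minimizes $\operatorname{Tr}X$ over $X\succeq0$ subject to $\langle A_i,X\rangle\ge1$, where $0\preceq A_i\preceq I$. Its value $\mathrm{OPT}$ is public. The solver returns $X\succeq0$ of trace $\mathrm{OPT}$, and drops constraint $i$ if $\langle A_i,X\rangle<1-\alpha$.

**Corollary 5.2 (Covering SDPs).** Covering SDPs can be solved with $(\epsilon,\delta)$-privacy while dropping $\widetilde O(\min\{\sqrt r\,(\mathrm{OPT}/\alpha)^{3/2},r^2\}/\epsilon)$ constraints. In the parameter range of Theorem 5.1, with $2\alpha\le\alpha_0$, this is optimal for $\mathrm{OPT}=2$. In particular, no bound is linear in $r$ and polylogarithmic in $\mathrm{OPT}/\alpha$, $m$ and $1/\delta$.

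*Proof.* For the upper bound, divide $X$ by $\mathrm{OPT}$ and apply Corollary B.4 with accuracy $\alpha/\mathrm{OPT}$.

Conversely, take a feasible instance of Definition 3.1. Set $A_i=((2+b_i)I-a_i)/4$ and add the constraint matrix $I/2$. For $X=2x$ with $x\in\mathcal X$,
$$\langle A_i,X\rangle=1-(\langle a_i,x\rangle-b_i)/2 .$$
So $\mathrm{OPT}=2$, and a covering solver is a $(2\alpha,s)$-solver. At $\alpha=1/r$ the lower bound is $\widetilde\Omega(r^2/\epsilon)$. ∎

### 5.2 The Solver

Pad the instance with $s$ copies of the trivial constraint $0\le0$. Let $v_i(x)=\langle a_i,x\rangle-b_i$, and let $L(x)$ be the average of the $s$ largest values $v_i(x)$. Then $L\ge0$, with equality at feasible points. If $L(x)\le\alpha$, fewer than $s$ constraints are violated by more than $\alpha$.

> **Algorithm 2.** Private SCP solver with integer parameters $N\ge2$ and $s\ge1$
>
> Set $D=D_N$, $\gamma=N^{-1/2}$, $T=\lceil\log_2N\rceil$, $\nu=1/(kN)$ and $\tilde x_0=0$.
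>
> **Stage 1 (head).** For $t=1,\dots,T$:
> 1. Let $x_t$ minimize over $\mathcal X$ the function
> $$\Phi_t(x)=L(x)+\gamma\,\mathrm{KL}(x\|e/r)+2^t\gamma\,\mathrm{KL}(x^{\mathsf h}\|\tilde x_{t-1}+\nu e^{\mathsf h}).$$
> 2. Let $\tilde x_t=\mathrm{Sketch}(x_t^{\mathsf h},\sigma_t)$, where $\sigma_t=(2^tD)^{-1/2}$.
>
> **Stage 2 (tail).** Set $z_0=\bar x=\tilde x_T/\operatorname{Tr}\tilde x_T$. For $n=0,\dots,N-1$:
> 1. Let $g=\sum_iy_ia_i$, where $y_i=\min\{1/s,\theta e^{v_i(z_n)/\gamma}\}$ and $\theta$ is the least number with $\sum_iy_i=1$.
> 2. Give the head the cost $\langle g,\bar x\rangle$ and each tail factor $j$ the cost $\lambda_{\min}(g_j)$. Select one with probability proportional to $\exp(-\sqrt D\cdot\text{cost})$.
> 3. Choose $u\in\mathcal X$ according to the selection.
>    - *Head:* $u=\bar x$.
>    - *Low-rank $j$:* $u$ is a primitive idempotent for the least eigenvalue of $g_j+Z/\sqrt D$, where $Z$ is standard Gaussian.
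>    - *High-rank $j$:* choose $\lambda<\lambda_{\min}(g_j)$ so that $\Gamma=(g_j-\lambda I)^{-1}$ has $\|\Gamma\|_F^2=D$. Set $u=\Gamma GG^\top\Gamma/\|\Gamma G\|_F^2$, where $G$ is a standard Gaussian $r_j\times3$ matrix.
> 4. Set $z_{n+1}=z_n+\frac2{n+2}(u-z_n)$.
>
> Return $z_N$.

The early sketches are too noisy to be good solutions. However, each lies near its shadow, which is a good solution. The next round can therefore regularize twice as strongly around the sketch. This makes its minimizer more stable and halves the noise variance it needs. The tail may have too many factors to perturb all of them, but each is small, so Stage 2 can afford to visit $N$ of them.

**Theorem 5.3 (Informal version of Theorem B.1).** With $N=\widetilde O(\alpha^{-2})$ and $s=\widetilde O(\sqrt{ND_N}/\epsilon)$, Algorithm 2 is $(\epsilon,\delta)$-private and runs in polynomial time. On every instance, feasible or not, $\mathbb EL(z_N)\le\min_{\mathcal X}L+\alpha$.

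### 5.3 The Lower Bound

**Theorem 5.4 (Informal version of Theorem C.1).** With $N=\min\{k,\lceil\alpha^{-2}\rceil\}$, every private $(\alpha,s)$-solver has $s=\widetilde\Omega(\sqrt{ND_N}/\epsilon)$. Under pure privacy, $s=\widetilde\Omega(D_N/\epsilon)$.

For an SDP, write the solution as $\begin{pmatrix}A&Y\\Y^\top&E\end{pmatrix}$, where $A$ has order $w\approx1/\alpha$. Public constraints force $A$ to be close to $I/(2w)$, even with slack $\alpha$. When $A=I/(2w)$, the block $Y$ ranges over a Euclidean ball of dimension about $r/\alpha$. We split this space into about $\alpha^{-2}$ random subspaces, each of dimension about $r\alpha$. Fingerprinting costs about $\sqrt{r\alpha}/\epsilon$ constraints in each subspace, for a total of $\sqrt r/(\epsilon\alpha^{3/2})$.

## 6 Conclusion

One effective dimension determines the cost of constraint privacy for every symmetric cone. The cost under approximate privacy is the geometric mean of the pure cost and $N/\epsilon$.

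Three limitations remain. (1) Our optimal upper bounds for pure privacy, and for $\alpha<k^{-1/2}$, use nets and are not polynomial time. (2) For covering programs we prove optimality at constant $\mathrm{OPT}$. Positivity may allow a better dependence on a growing $\mathrm{OPT}$. (3) We have not optimized logarithmic factors, including the dependence on $\log m$.

# Appendix

## A More Preliminaries

The following inequalities are known for matrices [FO24, AY81]. The device of [NS09] extends them to all EJAs.

**Lemma A.1.**

- (a) Let $x,z\in\mathcal K$ with $z$ invertible. Then $H(x,z)^2\le\mathrm{KL}(x\|z)$. If $x\preceq e$ and $z\succeq\nu e$ with $0<\nu\le1$, then $\mathrm{KL}(x\|z)\le(2+\log(1/\nu))H(x,z)^2$.
- (b) For $u,v\in\mathcal J$, we have $\|u^2-v^2\|_1\le\|u+v\|_2\|u-v\|_2$.
- (c) For $u,v\in\mathcal J$, we have $H(u^2,v^2)\le\|u-v\|_2$. For real matrices $U,V$ of equal shape, $H(UU^\top,VV^\top)^2\le2\|U-V\|_F^2$.

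*Proof.* Take spectral decompositions $x=\sum\lambda_iq_i$ and $z=\sum\mu_jq'_j$. The matrix $P_{ij}=\langle q_i,q'_j\rangle$ is doubly stochastic, and $\langle f(x),g(z)\rangle=\sum P_{ij}f(\lambda_i)g(\mu_j)$ for all functions $f,g$. Thus (a) and the first part of (c) reduce to scalars.

For (a), put $\varphi(y)=2y^2\log y-y^2+1$, where $y=\sqrt{\lambda/\mu}$. The bound $\log y\ge1-1/y$ gives $\varphi(y)\ge(y-1)^2$. Since $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=4+4\log y$, we also have $\varphi(y)\le(2+\max\{0,\log y^2\})(y-1)^2$. Multiply both bounds by $\mu$.

The scalar form of (c) is $\big||u|-|v|\big|\le|u-v|$. For the matrix statement, apply the first part to the symmetric dilations $\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$ and $\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$, whose squares are block diagonal.

For (b), note that $\langle a,u^2-v^2\rangle=\langle a\circ(u+v),u-v\rangle$. By the Peirce decomposition, multiplication by $a$ is self-adjoint and each of its eigenvalues is an average of two eigenvalues of $a$. Its operator norm is therefore $\|a\|_\infty$. ∎

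## B Analysis of the Solver

**Theorem B.1 (Formal version of Theorem 5.3).** Let $N\ge2$ and $s\ge1$ be integers.

1. On every instance with at most $m$ constraints, Algorithm 2 satisfies
$$\mathbb EL(z_N)\le\min_{\mathcal X}L+O\big(T\log(kmN)/\sqrt N\big).$$
2. There is an absolute constant $C_0$ such that, for $0<\epsilon\le1$ and $0<\delta\le1/2$, the algorithm is $(\epsilon,\delta)$-private whenever $s\ge C_0\sqrt{TND_N}\,\log(1/\delta)/\epsilon$.
3. It can be implemented in time polynomial in $k,m,N,s$.

Throughout this appendix, put $\mu=\sqrt{ND}/s$. The function $L$ is convex, and
$$|L(x)-L(x')|\le\max_i|\langle a_i,x-x'\rangle|\le\|x-x'\|_1 .$$
Adding a constraint with violation $v$ changes $L$ by $\frac1s\max\{0,v-v_{(s)}\}$, where $v_{(s)}$ is the $s$-th largest old violation. Hence, for neighboring instances, $L-L'$ is $(2/s)$-Lipschitz in $\|\cdot\|_1$.

### B.1 Stage 1

**Lemma B.2.** If $\tau\mu\le1/2$, Stage 1 has $R_\tau\le3T\tau\mu^2$ on neighbors. For every $s$, there is a random $c\in\mathcal X$ with
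$$\mathbb EL(c)\le\min_{\mathcal X}L+O(T\gamma\log(kmN)),\qquad\mathbb E\|c^{\mathsf h}-\tilde x_T\|_1=O(\gamma).$$

*Proof. Privacy.* Fix $\tilde x_{t-1}$. At a boundary point of $\mathcal X$, the derivative of $\Phi_t$ toward $e/r$ is $-\infty$, so $x_t$ is invertible. The Bregman divergence of $\mathrm{KL}(\cdot\|z)$ is $\mathrm{KL}$ itself. First-order optimality and Lemma A.1(a) give, for all $x\in\mathcal X$,
$$\Phi_t(x)-\Phi_t(x_t)\ge\gamma H(x,x_t)^2+2^t\gamma H(x^{\mathsf h},x_t^{\mathsf h})^2. \tag{3}$$

Let $x_t'$ be the minimizer for a neighbor. Put $h=H(x_t,x'_t)$ and $h_1=H(x_t^{\mathsf h},x_t'^{\mathsf h})$. Add (3) for the two instances and use Lemma A.1(b):
$$2\gamma h^2+2^{t+1}\gamma h_1^2\le\tfrac2s\|x_t-x'_t\|_1\le\tfrac4s h .$$
Since $4h/s-2\gamma h^2\le2/(s^2\gamma)$, we obtain $h_1^2\le N/(2^ts^2)=\mu^2\sigma_t^2$. Now apply Lemma 4.2(1) and compose over the rounds.

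*Accuracy.* Let $c_0$ minimize $L$ over $\mathcal X$. For $t\ge1$, let $\hat x_t$ be the shadow in round $t$. Put $\hat c_t=\hat x_t+x_t^{\mathsf t}$ and $c_t=\hat c_t/\operatorname{Tr}\hat c_t$.

Both $\|c_t-\hat c_t\|_1$ and $H(c_t,\hat c_t)$ are at most $|\operatorname{Tr}\hat c_t-1|$. This quantity has second moment $O(1/N)$, by Lemma 4.2(3) with $a=e$. Applying Lemma 4.2(3) to the constraints as well gives
$$\mathbb EL(c_t)\le\mathbb EL(x_t)+O(\gamma\log(2m)). \tag{4}$$

Next, $H(\tilde x_t,\tilde x_t+\nu e^{\mathsf h})^2\le\nu r\le1/N$, and $2^T\le2N$. Lemma 4.2(2) and the triangle inequality give
$$\mathbb EH(c_t^{\mathsf h},\tilde x_t)^2=O(2^{-t}),\qquad\mathbb EH(c_t^{\mathsf h},\tilde x_t+\nu e^{\mathsf h})^2=O(2^{-t}). \tag{5}$$
These bounds also hold for $t=0$, because $\tilde x_0=0$.

Finally, use $\Phi_t(x_t)\le\Phi_t(c_{t-1})$, the bound $\mathrm{KL}(c_{t-1}\|e/r)\le\log r$, Lemma A.1(a) and (5):
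$$\mathbb EL(x_t)\le\mathbb EL(c_{t-1})+\gamma\log r+2^t\gamma\,(2+\log(kN))\cdot O(2^{-t}).$$
Together with (4), each round adds $O(\gamma\log(kmN))$ to the expected loss.

Take $c=c_T$, and write $h_2=H(c^{\mathsf h},\tilde x_T)$. Lemma A.1(b) gives $\|c^{\mathsf h}-\tilde x_T\|_1\le(2+h_2)h_2$. By (5), this has expectation $O(\gamma)$. ∎

### B.2 Stage 2

Let $\mathcal C$ be the convex hull of $\bar x$ and the points of $\mathcal X$ supported on the tail.

**Lemma B.3.** Fix $\bar x$. For every $s$, we have $\mathbb EL(z_N)\le\min_{\mathcal C}L+O(\gamma\log(2km))$. If $\tau\mu$ is below a small absolute constant, Stage 2 has $R_\tau=O(\tau\mu^2)$ on neighbors.

*Proof. Accuracy.* A tail factor is no larger than any of the $N$ head factors of its kind. So a low-rank tail factor has $k_j\le D/N$, and a high-rank one has $r_j\le\sqrt{2K_{\rm hi}/N}\le\sqrt2D/N$.

The least cost in step 2 equals $\min_{x\in\mathcal C}\langle g,x\rangle$. By Lemma 3.4, the selection loses at most $\gamma\log(k+1)$ in expectation. In a low-rank factor, step 3 loses at most $2\,\mathbb E\|Z\|_2/\sqrt D\le2\gamma$. In a high-rank factor,
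$$\langle g_j,u\rangle-\lambda=\frac{\langle G,\Gamma G\rangle}{\|\Gamma G\|_F^2}\le\frac{\|G\|_F}{\|\Gamma G\|_F}.$$
Here $\|\Gamma G\|_F^2/D$ is a convex combination of $\chi^2_3$ variables, and $\mathbb E[1/\chi_3^2]=1$. By Jensen's inequality, $\mathbb E\|\Gamma G\|_F^{-2}\le1/D$. By Cauchy–Schwarz, the expected loss is at most $\sqrt{3r_j/D}=O(\gamma)$. Thus $u$ minimizes $\langle g,\cdot\rangle$ over $\mathcal C$ up to expected error $\eta=O(\gamma\log(2k))$.

Define
$$L_\gamma(x)=\max_y\sum_iy_i\big(v_i(x)-\gamma\log(sy_i)\big),$$
where $y$ ranges over probability vectors with entries at most $1/s$. Then $L\le L_\gamma\le L+\gamma\log(1+m)$. Entropy is $1$-strongly concave in $\ell_1$, so $L_\gamma$ is $(1/\gamma)$-smooth in $\|\cdot\|_1$ [Nes05]. The maximizer at $z_n$ is the vector $y$ of step 1, so $g=\nabla L_\gamma(z_n)$.

Put $\Delta_n=\mathbb EL_\gamma(z_n)-\min_{\mathcal C}L_\gamma-\eta$. Since $\mathcal C$ has diameter at most $2$, smoothness and convexity give
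$$\Delta_{n+1}\le\frac n{n+2}\Delta_n+\frac8{\gamma(n+2)^2}.$$
By induction, $\Delta_n\le8/(\gamma(n+2))$ for $n\ge1$. Hence $\Delta_N\le8\gamma$.

*Privacy.* Fix $z_n$. Adding a constraint cannot increase $\theta$. So the old weights only decrease, by a total equal to the new weight, which is at most $1/s$. Hence $\|g-g'\|_\infty\le2/s$.

Put $\beta=2\sqrt D/s=2\mu/\sqrt N$. Step 2 is $(2\beta,0)$-private. In a low-rank factor, $\|g_j-g'_j\|_2\le2\sqrt3/s$. By Lemma 3.3, both steps have $R_\tau=O(\tau\beta^2)$.

Consider a high-rank factor. The number $\lambda$ is increasing in each eigenvalue of $g_j$ and commutes with a common shift of them. By Weyl's inequality, $|\lambda-\lambda'|\le2/s$. Thus $\Gamma'^{-1}\Gamma=I+E$, where $E=(\Gamma'^{-1}-\Gamma^{-1})\Gamma$ has $\|E\|_F\le2\beta$. The eigenvalues $1+\xi_i$ of $(I+E)(I+E)^\top$ then satisfy $\|\xi\|_2\le6\beta$. For each of the three columns of $\Gamma G$,
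$$R_\tau\big(\mathcal N(0,\Gamma^2)\,\|\,\mathcal N(0,\Gamma'^2)\big)=-\frac12\sum_i\Big(\log(1+\xi_i)+\frac{\log(1-(\tau-1)\xi_i)}{\tau-1}\Big)\le\frac\tau2\|\xi\|_2^2 .$$
The inequality uses $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. The $N$ rounds together have $R_\tau=O(N\tau\beta^2)=O(\tau\mu^2)$. ∎

### B.3 Proof of the Upper Bounds

*Proof of Theorem B.1.* (1) With $c$ from Lemma B.2, the point $(\operatorname{Tr}c^{\mathsf h})\bar x+c^{\mathsf t}$ lies in $\mathcal C$. Its $\|\cdot\|_1$ distance from $c$ is at most $2\|c^{\mathsf h}-\tilde x_T\|_1$. Combine Lemmas B.2 and B.3.

(2) Take $\tau=1+2\log(1/\delta)/\epsilon$. For large $C_0$, the product $\tau\mu$ is small and the total divergence $O(T\tau\mu^2)$ is at most $\epsilon/2$. Apply Lemma 3.3.

(3) Only two steps are not explicit. First, minimize the convex function $\Phi_t$ to additive accuracy $\gamma/s^2$ with the ellipsoid method. By (3), this moves $x_t^{\mathsf h}$ by at most $\mu\sigma_t$ in $H$, so its sensitivity at most triples. Second, approximate $\lambda$ from below by bisection, to within $\min\{1/s,D^{-1/2}\}$. Then $|\lambda-\lambda'|\le3/s$ and $D/4\le\|\Gamma\|_F^2\le D$. Both changes affect only constants. ∎

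**Corollary B.4.** The upper bounds of Theorem 5.1 hold for all $m\ge1$, $0<\alpha\le1$, $0<\epsilon\le1$ and $0<\delta\le1/2$.

*Proof.* Suppose first that $\alpha\ge k^{-1/2}$, so $N=\lceil\alpha^{-2}\rceil$. Run Algorithm 2 with parameter $N'=N\lceil C\log^4(2km/\alpha)\rceil$, where $C$ is a large constant. On feasible instances, the expected loss is at most $\alpha/10$. Also $D_{N'}=\widetilde O(D_N)$. Theorem B.1 and Markov's inequality give the $(\epsilon,\delta)$ bound.

For pure privacy we construct a public set of candidates. Consider the same run with $s=1$, so that $L$ is the largest violation. Its output is a sum of terms $vv^\top$ in high-rank factors and $v^2$ in low-rank factors. By Lemma 4.2(2) and the bounds on tail factors, the vectors $v$ have $O(D_{N'})$ coordinates in total, in expectation. By Markov's inequality, every feasible instance therefore has a point of this form with at most $n_0=O(D_{N'})$ coordinates and all violations at most $\alpha/2$.

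There are at most $(k+1)^{n_0}$ choices for the list of factors containing the terms. For each choice, the concatenation of the vectors $v$ is a unit vector. The map from this unit vector to the point is $2$-Lipschitz into $\|\cdot\|_1$, by Lemma A.1(b), its analogue for $vv^\top$, and Cauchy–Schwarz.

Take an $(\alpha/4)$-net of each unit sphere. This gives at most $(12(k+1)/\alpha)^{n_0}$ candidates, one of which has no violation above $\alpha$. Apply Lemma 3.4, with cost equal to the number of violations above $\alpha$. It gives $s=O(n_0\log(2k/\alpha)/\epsilon)$.

If $\alpha<k^{-1/2}$, then $N=k$ and $k\le D_N\le3k$. Every point of $\mathcal X$ is the square of a unit vector of $\mathcal J$. The same net argument with $n_0=k$ proves both bounds. ∎

## C Lower Bounds

**Theorem C.1 (Formal version of Theorem 5.4).** Under the hypotheses of Theorem 5.1,
$$s_{\epsilon,\delta}=\Omega\Big(\frac{\sqrt{ND_N}}{\epsilon\log^7(2N)}\Big),\qquad s_{\epsilon,0}=\Omega\Big(\frac{D_N}{\epsilon\log^7(2N)}\Big).$$

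Put $\Lambda=\lceil C_1\log(2N)\rceil$ for a large absolute constant $C_1$, and let $M=\lceil N/\Lambda^3\rceil$. We may assume that
$$\alpha\Lambda\sqrt M\le10^{-3}. \tag{6}$$
Indeed, if $N\ge\Lambda^3$, then $\alpha^2\Lambda^2M\le4/\Lambda$. Otherwise $M=1$ and $\Lambda$ is bounded by an absolute constant, so a small $\alpha_0$ suffices.

### C.1 A Euclidean Section of the Cone

For tuples of matrices, $\|\cdot\|_F$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the nuclear norms, and $\|\cdot\|_\infty$ is the largest spectral norm. Products are taken blockwise.

**Definition C.2 (Chart).** Let $n,w$ be powers of two, let $d\ge w$, and put $c_0=1/(2nw)$. An *$(n,w,d)$-chart* is a linear map $x\mapsto(A(x),Y(x))$. Here $A(x)$ is an $n$-tuple of symmetric $w\times w$ matrices, and $Y(x)\in\mathcal H:=(\mathbb R^{w\times d})^n$. We require:

- (P1) Every $x\in\mathcal X$ has $A\succeq0$, $\operatorname{Tr}A\le1$, and $Y=A^{1/2}W$ for some $W$ with $\|W\|_F\le1$.
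- (P2) If $W\in\mathcal H$ has $\|W_j\|_F^2\le1/(2n)$ for all $j$, then some $x\in\mathcal X$ has $A=c_0I$ and $Y=\sqrt{c_0}\,W$.

By (P1), $\|A\|_1$ and $\|Y\|_1$ are at most $1$ on $\mathcal X$. So if $\|F\|_\infty\le1$, the functionals $\langle F,A(x)\rangle$ and $\langle F,Y(x)\rangle$ have the form $\langle a,x\rangle$ with $\|a\|_\infty\le1$. By (P2), $Y$ is onto, so $nwd\le k$.

**Lemma C.3.** There is a chart with $nw^2\le M$ and $nwd=\Omega(D_N/\Lambda^4)$.

*Proof.* We use three constructions.

*From a Jordan frame.* Let $2n\le r$ and $w=d=1$. For a frame $q_1,\dots,q_r$, set $A_j=\frac12\langle q_{2j-1}+q_{2j},x\rangle$ and $Y_j=\frac12\langle q_{2j-1}-q_{2j},x\rangle$.

*From $n$ spin factors of dimension more than $d$.* Let $w=1$. If $(x_0,\bar x)$ is the component of $x$ in the $j$-th factor, let $A_j=x_0$ and let $Y_j$ be the first $d$ coordinates of $\bar x$.

In both cases $\|Y_j\|_F\le A_j$ on $\mathcal X$. Conversely, any values with $\|Y_j\|_F\le A_j=1/(2n)$ are attained. This gives (P1) and (P2).

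*From $n$ high-rank factors of order at least $w+d$.* In each factor, write the real part of the leading principal submatrix of order $w+d$ as $\begin{pmatrix}A_j&Y_j\\Y_j^\top&E_j\end{pmatrix}$. On $\mathcal X$ it is positive semidefinite. By Schur complements, $Y_j=A_j^{1/2}W_j$ with $W_j^\top W_j\preceq E_j$, which gives (P1). For (P2), take $E_j=W_j^\top W_j$ plus a nonnegative multiple of $I$, chosen so that $\operatorname{Tr}E_j=1/(2n)$.

Now sort the head factors of one kind by decreasing dimension, and let $K>0$ be their total dimension. Some $n_1\le N$ satisfies $n_1k_{n_1}\ge K/(1+\log N)$. Below, $n$ and $w$ are rounded down to powers of two.

- *Low-rank, $k_{n_1}\le27$.* Use the frame with $n=\min\{r/2,M\}$, noting that $r\ge\max\{2,n_1\}$.
- *Low-rank, $k_{n_1}>27$.* Use spin factors with $n=\min\{n_1,M\}$ and $d=k_{n_1}-1$.
- *High-rank.* Let $r_*$ be the least order among the first $n_1$ factors, so $r_*^2\ge k_{n_1}/2$. Take $n=\min\{n_1,M\}$, $d=\lfloor r_*/2\rfloor$ and $w=\min\{d,\sqrt{M/n}\}$.

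The low-rank charts have $nwd=\Omega(K_{\rm lo}/\Lambda^4)$. The high-rank chart has
$$nwd=\Omega\big(\min\{nd^2,d\sqrt{nM}\}\big)=\Omega\big(\min\{K_{\rm hi},\sqrt{NK_{\rm hi}}\}/\Lambda^4\big).$$
Since $N\le K_{\rm lo}+K_{\rm hi}$, we have $D_N\le3(K_{\rm lo}+\min\{K_{\rm hi},\sqrt{NK_{\rm hi}}\})$. The larger of the charts therefore suffices. ∎

### C.2 Proof of Theorem C.1

Take an $(\epsilon,\delta)$-private $(\alpha,s)$-solver, where $\delta$ may be zero. From now on, "violated" means violated by more than $\alpha$.

**Step 1: normalization.** Repeat every constraint $\lfloor1/\epsilon\rfloor$ times. By group privacy, this gives a $(1,\delta')$-private $(\alpha,s')$-solver, with $\delta'=3\delta/\epsilon$ and $s'=s/\lfloor1/\epsilon\rfloor$. It suffices to bound $s'$ from below. We may assume $s'\le k$, since $D_N\le3k$.

We claim that $s'\ge1$. Fix a primitive idempotent $q$. For each $y\in[0,1]$, two constraints express the feasible condition $\langle q,x\rangle=y$. If $s'<1$, the output satisfies $|\langle q,x\rangle-y|\le\alpha$ with probability at least $2/3$. By privacy, it does so with probability at least $1/20$ on the empty instance. For small $\alpha_0$, more than $20$ of these events are disjoint, a contradiction.

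Fix the chart of Lemma C.3 and put $h=nwd$. If $h<\Lambda^2$, then $D_N=O(\Lambda^6)$, and $s'\ge1$ finishes the proof. Otherwise set
$$B=\min\{M,\lfloor h/\Lambda^2\rfloor\},\qquad p=\lfloor h/B\rfloor\ge\Lambda^2,\qquad t=\begin{cases}\lfloor\sqrt p/\Lambda\rfloor&\text{if }\delta>0,\\ \lfloor p/\Lambda^2\rfloor&\text{if }\delta=0.\end{cases}$$
Let $R=1000\Lambda$. We will prove that
$$Bt<20R(s'+3). \tag{7}$$
This implies the theorem, because $s'\ge1$, $Bp=\Omega(D_N/\Lambda^4)$ and $B=\Omega(N/\Lambda^6)$. Assume for a contradiction that (7) fails.

**Step 2: public constraints.** The space $(\mathbb R^{w\times w})^n$ has an orthogonal basis of $nw^2$ tuples $F$ whose blocks are all orthogonal matrices. To obtain it, combine rows of a Hadamard matrix of order $n$ with tensor products of
$$I,\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
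For each $F$, impose $\langle F,A(x)-c_0I\rangle=0$ as two inequalities, each repeated $\lfloor s'\rfloor+1$ times.

Suppose that $x\in\mathcal X$ violates none of these. Since $\|F\|_F^2=nw$, Parseval's identity gives $\|A-c_0I\|_F^2\le w\alpha^2$. Hence $\|A^{1/2}-\sqrt{c_0}I\|_F^2\le w\alpha^2/c_0\le2M\alpha^2$. By (P1),
$$Y=\sqrt{c_0}\,W+E,\qquad\|W\|_F\le1,\qquad\|E\|_1\le\alpha\sqrt{2M}. \tag{8}$$

**Step 3: private constraints.** Let $Q=(Q_1,\dots,Q_B):(\mathbb R^p)^B\to\mathcal H$ be a public, uniformly random linear isometry. For $b\le B$ and $i\le t$, draw independent standard Gaussians $\theta_b,g_{bi}\in\mathbb R^p$. Put
$$y_{bi}=\theta_b+g_{bi},\qquad\kappa=2\sqrt{\Lambda Bp},\qquad F_{bi}=\frac{4\kappa}{p\sqrt{c_0}}\,Q_by_{bi}.$$
If $\alpha\|F_{bi}\|_\infty\le1$, record $(b,i)$ is the constraint $\alpha\langle F_{bi},Y(x)\rangle\ge2\alpha$. Otherwise it is $0\le0$. After the repetition in Step 1, the instance has at most $(2k(k+1)+k)/\epsilon\le m$ constraints.

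Let $U$ be uniform on the unit sphere of $\mathcal H$. The spherical cap bound, together with $1/4$-nets of the unit spheres of $\mathbb R^w$ and $\mathbb R^d$, gives
$$\Pr\big[\|U\|_\infty^2>\Lambda/(nw)\big]\le2n\cdot81^d\,e^{-\Lambda d/8}. \tag{9}$$
In particular, $\mathbb E\|U\|_\infty\le2\sqrt{\Lambda/(nw)}$.

Let $\mathcal G$ be the event that the following hold.

- $\|\theta\|_2^2\le2Bp$.
- For all $b,i$, we have $\|y_{bi}\|_2^2\le3p$ and $\langle y_{bi},\theta_b\rangle\ge p/2$.
- The unit vectors in the directions of $Q\theta$ and of all $Q_by_{bi}$ have $\|\cdot\|_\infty^2\le\Lambda/(nw)$.

We have $n,B\le N$ and $Bt\le\min\{Np,Nd\}$. Gaussian concentration, (9) and a union bound give $\Pr[\mathcal G^c]\le2e^{-\Lambda/10}$ for large $C_1$.

On $\mathcal G$ we have $\|F_{bi}\|_\infty\le20\Lambda\sqrt B$, so by (6) no record is trivial. Moreover, $W^*=Q\theta/\kappa$ satisfies the hypothesis of (P2). The resulting point satisfies the public constraints, and it has $\langle F_{bi},Y\rangle=4\langle y_{bi},\theta_b\rangle/p\ge2$. Thus the instance is feasible on $\mathcal G$.

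**Step 4: post-processing.** Run the solver, and let $V$ be the number of violated private constraints. *Accept* if no public constraint is violated and $V+\xi\le s'+2$, where $\xi$ is an independent Laplace variable of scale $1$. On acceptance, take $W,E$ from (8). Otherwise set $W=E=0$. Put $z=4\kappa Q^\top W\in(\mathbb R^p)^B$.

Given $Q$, the vector $z$ is a $(2,\delta')$-private function of the private records, and $\|z\|_2^2\le64\Lambda Bp$. A successful run violates no public constraint, because each is repeated more than $s'$ times. Therefore
$$\Pr[\text{accept and }\mathcal G]\ge0.6,\qquad\mathbb E[V\mathbf 1_{\rm accept}]\le s'+3. \tag{10}$$

**Step 5: accuracy forces correlation.** Put
$$u_{bi}=\langle F_{bi},\sqrt{c_0}W\rangle=\langle y_{bi},z_b\rangle/p,\qquad v_{bi}=\langle F_{bi},E\rangle .$$
Let $\psi$ clip a real number to $[-R,R]$. Let $\bar u$ and $\bar\psi$ be the averages of $u_{bi}$ and $\psi(v_{bi})$ over all records. We show that $\mathbb E\bar u\ge0.3$.

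Since $u+u^2/R\ge-R/4$, all real $u,v$ satisfy
$$u+\psi(v)\ge1-u^2/R-2R\cdot\mathbf 1[u+v<1].$$
On $\mathcal G$, the average of $u_{bi}^2$ is at most $3\|z\|_2^2/(Bp)\le192\Lambda$. If we also accept, then $u_{bi}+v_{bi}<1$ exactly for the violated records. On that event, $\bar u+\bar\psi\ge0.8-2RV/(Bt)$. On rejection, $\bar u=\bar\psi=0$.

To handle $\mathcal G^c$, write $\bar u=\langle z,\bar y\rangle/(Bp)$, where $\bar y_b=\frac1t\sum_iy_{bi}$. The vector $\bar y$ is Gaussian with covariance at most $2I$, so $\mathbb E\bar u^2\le128\Lambda$. Also $|\bar\psi|\le R$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $0.01$ in absolute value. By (10) and the failure of (7),
$$\mathbb E[\bar u+\bar\psi]\ge0.48-0.1-0.01=0.37 .$$

It remains to bound $\mathbb E\bar\psi$. We use the contraction inequality [LT91]: for independent uniform signs $\varepsilon_b$, a bounded set $S\subset\mathbb R^B$ and a $1$-Lipschitz $\psi$,
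$$\mathbb E\sup_{v\in S}\sum_b\varepsilon_b\psi(v_b)\le\mathbb E\sup_{v\in S}\sum_b\varepsilon_bv_b .$$
Fix $i$. Given $Q$, the tuples $F_{1i},\dots,F_{Bi}$ are independent and symmetric, and $\psi$ is odd. So we may insert random signs, contract, and remove the signs:
$$\mathbb E\sup_{\|E'\|_1\le\alpha\sqrt{2M}}\frac1B\sum_b\psi(\langle F_{bi},E'\rangle)\le\alpha\sqrt{2M}\;\mathbb E\Big\|\frac1B\sum_bF_{bi}\Big\|_\infty .$$
The last expectation is at most
$$\frac{4\kappa}{Bp\sqrt{c_0}}\cdot\sqrt{2Bp}\cdot2\sqrt{\frac{\Lambda}{nw}}=32\Lambda .$$
By (6), $\mathbb E\bar\psi\le0.05$. Hence
$$\mathbb E\bar u\ge0.3. \tag{11}$$

**Step 6: privacy forbids correlation.** Condition on $Q$ throughout this step.

*Case $\delta=0$.* Remove all $Bt$ private records. The resulting output is independent of $\bar y$. By group privacy, for every $\lambda>0$,
$$\mathbb Ee^{\lambda\langle z,\bar y\rangle}\le\exp\big(2Bt+64\lambda^2\Lambda Bp\big).$$
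Apply Jensen's inequality and optimize $\lambda$. This gives $\mathbb E\bar u\le23\sqrt{\Lambda t/p}\le23/\sqrt\Lambda$.

*Case $\delta>0$.* Gaussian conditioning gives
$$\mathbb E[\theta_b\mid y]=\frac1{t+1}\sum_iy_{bi}=\mathbb E\Big[\sum_ig_{bi}\,\Big|\,y\Big].$$
The output $z$ depends on $(\theta,g)$ only through $y$. Therefore $\mathbb E\langle z,\theta\rangle=\sum_{b,i}\mathbb E\langle z_b,g_{bi}\rangle$, and
$$\mathbb E\bar u=\frac{1+1/t}{Bp}\sum_{b,i}\mathbb E\langle z_b,g_{bi}\rangle .$$

Resample $g_{bi}$, and let $z'$ be the resulting output. It has the same law as $z$ and is independent of the original $g_{bi}$. Replacing one record is a $(4,\delta'')$-private change, where $\delta''=(1+e^2)\delta'\le1/\sqrt k\le1/\sqrt{Bp}$. Since $\|z\|_2\le4\kappa$,
$$\mathbb E|\langle z_b,g_{bi}\rangle|\le e^4\,\mathbb E|\langle z'_b,g_{bi}\rangle|+4\kappa\delta''\sqrt p\le e^4\,\mathbb E\|z_b\|_2+4\kappa/\sqrt B .$$
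Sum over $b$ and $i$, using $\sum_b\|z_b\|_2\le4\kappa\sqrt B$. This gives $\mathbb E\bar u\le900\,t\sqrt{\Lambda/p}\le900/\sqrt\Lambda$.

For large $C_1$, both cases contradict (11). This proves (7), and with it Theorem C.1. ∎
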